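\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\score}{\mathrm{score}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Redistricting Ghost When Close Districts Are Toss-Ups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Redistricting Ghost, two parties take turns assigning voters to $j$ districts. The known guarantees for this protocol count a lead of one voter as a certain win. We ask what happens when each district's margin is subject to a random swing and the parties play for expected seats. We ignore geography, and we assume that the swing is symmetric, unimodal, at most a fraction $\eps\le 1/21$ of a district, and spread over many votes. We show that the majority can then hold the minority to essentially its proportional share, and that the minority can come within $O(1+\eps^2j)$ seats of that share. For every fixed shape of the swing, the order $\eps^2j$ is tight in the worst case over the size of the minority. As the swing shrinks, the seats--votes curve for many large districts therefore tends to exact proportionality, which the game with no swing does not give.
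\end{abstract}

\section{Introduction}

The 2017 election in the 94th district of Virginia's House of Delegates ended in a tie. Officials drew a name from a bowl, and that name decided control of the chamber. Ties are rare, but no one drawing a map years before an election can predict a district to the last vote. A party that is ahead by one voter on paper holds about half a seat.

Protocols for two-party redistricting are usually analyzed as if that party held a whole seat. For a protocol whose moves are entire districts this may be a fair simplification, since a player can build a cushion into each district he draws. For a protocol whose moves are single voters, it is much less clear.

\textbf{Redistricting Ghost:} In this protocol, due to Mixon and Villar \cite{MV}, a majority party $A$ and a minority party $B$ alternately place one voter, of either party, into a district that still has room. Liang and Amenta \cite{LA} proved that without geographic constraints $B$ can win his rounded proportional share of the districts, less one. They point out that their model treats a one-vote lead as decisive, and they suggest that this makes little difference to the play when districts are large.

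Their strategy, however, consists of getting one voter ahead and then staying there. Nor can $B$ simply aim for a bigger lead. If $A$ answers every move with a voter of the other party in the same district, no lead grows beyond two while both kinds of voters last. So we ask: how many seats is Redistricting Ghost worth to the minority when close districts can go either way?

\textbf{Our results:} We leave the protocol unchanged and add a random swing to the final margin of each district. The swing is symmetric and unimodal, and its size is at most $\eps$ times the size of a district. Let $\delta$ bound its density, so that $\delta$ is roughly the chance that a single vote matters. Let $P$ be the minority's proportional share of the $j$ seats, and let $V$ be its expected number of seats under optimal play. In the setting without geography, for $\eps\le1/21$ and either choice of first player, we prove
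\[
P-1-\min\{\eps P,\ 84\eps^2j\}-9\eps\log_2(2/\eps)-j\delta\ \le\ V\ \le\ P+j\delta .
\]
The terms $j\delta$ vanish when the districts grow and the swing grows with them. Three things follow.

First, for fixed $j$ and $\eps,\delta\to0$, the protocol is proportional to within one seat, for small and large minorities alike.

Second, the one-vote convention does matter. With no swing, a large minority can exceed its proportional share by a constant fraction of all the seats (Theorem~\ref{thm:noswing}), an effect that Liang and Amenta conjectured. In large districts, a swing of an arbitrarily small fraction of the vote erases this advantage.

Third, the minority's loss is of \emph{second} order in the swing. This is our main technical result. A safe seat takes $1+\eps$ times as many voters as a bare majority, so one expects $B$ to lose about $\eps P$ seats. A very small minority does. A larger one recovers nearly all of the loss, because $A$ cannot waste many of his voters without building up other districts for him. The order $\eps^2j$ is best possible: for any fixed shape of the swing and large districts, a minority of a suitable size can be made to lose $(1/4-o(1))\eps^2j$ seats.

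\section{Related Literature}

Mixon and Villar \cite{MV} showed that Redistricting Ghost ends in a tie when the electorate is tied, $j$ is even and districts are large enough. They mention probabilistic models of the vote as a possible extension. The closest work to ours is that of Liang and Amenta \cite{LA}, who treat minorities of any size.

\begin{theorem}[Liang and Amenta]
Suppose that districts hold $2m+1$ voters, $q\le j/2$, and the minority has at least $2q(m+1)$ voters. Then the minority can finish ahead in $q$ districts.
\end{theorem}

We do not use this theorem, but we borrow several ideas from these two papers. Both maintain a set of districts in which a player leads, answer every attack on that set, and measure progress by its score. Our opening uses a one-sided form of the mirroring strategy of \cite{MV}. Our endgame develops an averaging argument from Lemma~6 of \cite{MV}, where a player who concentrates on one district profits from the opponent's moves elsewhere. Similar averaging appears in the box game of Chv\'atal and Erd\H{o}s \cite{CE}. For the majority we use a standard pairing strategy \cite{HJ} and a version of the cracking strategy of \cite{LA}.

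Other protocols have been analyzed with certain votes. Under I-cut-you-freeze, due to Pegden, Procaccia and Yu \cite{PPY}, a minority with vote share $x$ receives a seat share tending to $2x^2$. The same authors note that proportionality can be had by letting each party draw whole districts in turn, at the price of giving it full control of those districts. The protocol of Landau, Reid and Yershov \cite{LRY,LS} aims instead at the average of a party's best and worst outcomes, and it needs an independent agent.

Tucker-Foltz \cite{TF} obtains proportionality in expectation, up to rounding, by letting one party draw the map and the other choose a margin below which districts are awarded by lot. Toss-ups discipline the players in his mechanism as they do in our analysis. His toss-ups require a new election rule, while ours come from ordinary uncertainty about the vote.

Uncertain votes are standard in the study of optimal gerrymandering \cite{OG,FH,GP}. Bierbrauer and Polborn \cite{BP} design a two-party redistricting game for such a setting, in which each party can ensure that it wins the legislature whenever it wins the popular vote. Their game and their fairness criterion differ from ours. We know of no earlier analysis of Redistricting Ghost with uncertain votes.

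\section{Definitions and Notation}

We follow the vocabulary of \cite{LA}. The voters of $A$ are \emph{apples} and those of $B$ are \emph{bricks}. There are $j$ districts of size $s=2m+1\ge3$. Of the $js$ voters, $n\le js/2$ are bricks, and the \emph{proportional share} is $P=n/s$. A district is \emph{open} if it holds fewer than $s$ voters and \emph{full} otherwise. A move puts any unplaced voter into any open district. We write $b_d$ for the number of bricks in district $d$, and $\lambda_d$ for its \emph{lead}, the number of bricks minus the number of apples.

The \emph{swing} is a random variable $Z$ whose density is symmetric about zero, non-increasing in $|z|$, at most $\delta$, and zero outside $[-T,T]$. Here $T<s$ is an odd positive integer, and we put
\[
\eps=T/s,\qquad L=\log_2(2/\eps),\qquad \phi(x)=\Pr[x+Z>0].
\]
Once the map is complete, $B$ wins district $d$ with probability $\phi(\lambda_d)$. The \emph{value} of the map is $\sum_d\phi(\lambda_d)$. This is his expected number of seats, however the swings in different districts are correlated. Player $B$ maximizes the value, player $A$ minimizes it, and $V$ is the value under optimal play. All of our bounds hold whichever player moves first.

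Final leads are odd, so a swing with $T=1$ never changes a winner. That case is the game of \cite{LA}.

\section{Some Properties of Swings}

The function $\phi$ is non-decreasing and $\delta$-Lipschitz. It satisfies $\phi(x)+\phi(-x)=1$, it is convex on $(-\infty,0]$, and it vanishes on $(-\infty,-T]$.

Let $w=(s+T)/2$. We call a district \emph{safe} if it holds at least $w$ bricks, since $B$ then wins it with certainty. We put $\score(d)=\min\{b_d,w\}$, and the score of a set of districts is the sum of their scores.

\begin{observation}\label{obs:room}
A safe district has lead at least $T$. An unsafe district with lead at least $T-1$ is open.
\end{observation}

Indeed, the latter district has at most $w-1$ bricks and $w-T$ apples, and so at most $s-1$ voters. It follows that once $B$ leads by $T$ he can keep that lead, by answering each apple with a brick until the district is safe.

Next we show that $B$ loses nothing by moving lead from a district where he is behind into one that is at least as close.

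\begin{lemma}\label{lem:exchange}
Suppose $|y|\le -y'$ and $0\le f\le 2T$. Then $\phi(y)+\phi(y')\le1$, and
\[
\phi(y+f)-\phi(y)\ \ge\ \phi(y')-\phi(y'-f)\ \ge\ \frac{f}{2T}\,\phi(y').
\]
\end{lemma}
\begin{proof}
The first claim holds because $\phi(y)\le\phi(-y')$. For $z\ge0$ we have $|y+z|\le|y'-z|$, so the density at $y+z$ is at least the density at $y'-z$. Integrating over $0\le z\le f$ gives the left inequality. The right one follows from convexity on $[y'-2T,y']$, since $\phi(y'-2T)=0$.
\end{proof}

\section{Strategy for the Minority Player}

There are two ways for $B$ to get about one seat for every $s$ bricks. If $A$ keeps his districts tied, he spends $s/2$ bricks on each toss-up. If she uses her turns to waste bricks, he gets a safe seat for every $2w=(1+\eps)s$ bricks. His strategy has to handle any mixture of the two without leaving many bricks in unfinished districts, and it has to win back the factor $1+\eps$. An \emph{opening} does the first job and an \emph{endgame} does the second.

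We describe both in the \emph{unlimited game}, in which neither kind of voter runs out. A round consists of a move or a pass by $A$, followed by a brick from $B$, and $B$ may stop the game at any moment.

\begin{lemma}\label{lem:unlimited}
Suppose $B$ has a strategy in the unlimited game that always stops with at most $n$ bricks on the board and with $\sum_d\phi(2b_d-s)\ge x$. Then $V\ge x$.
\end{lemma}
\begin{proof}
In the real game $B$ follows this strategy, imagining an initial pass if he moves first. It never calls for a brick when none is left, since that would give a play of the unlimited game with more than $n$ bricks. After it stops he plays arbitrarily, and no $b_d$ can decrease.
\end{proof}

\textbf{The opening:} Fix an integer $K$ with $2\le K\le j$. Player $B$ chooses $K$ districts and hopes to get half a seat from each. He groups them into pairs $(d,d')$, calling $d$ the \emph{front} and $d'$ the \emph{back}. If $K$ is odd, the remaining district is the \emph{lone front}. He never plays in a back, so he can give one up without losing any brick that he has played.

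Each of the $K$ districts has two counters, both initially zero. The counter $y_d$ records lead transferred from backs to fronts, and $f_d$ counts the unforced moves that $B$ has made in $d$. He also keeps a set $Q$ of \emph{claimed} districts and a set $C$ of \emph{closed} districts, both initially empty. Finally he keeps a \emph{credit} $\sigma$, initially $\eps$. Unforced moves in a district that is later closed can cost extra bricks, but they also raise his chance of winning it. The credit stores this gain until he can afford to give up a back, which repays the bricks.

He moves by Algorithm~\ref{alg:open}, and he runs Algorithm~\ref{alg:update} after every move by either player. The opening ends as soon as Algorithm~\ref{alg:update} leaves no pairs. A \emph{retired} district keeps its counters but has no further role in the opening.

\begin{algorithm}[htb]
\SetAlgoNoLine
\uIf{$A$ just played an apple to $d$, and $d$ is an open front (paired or lone) or an unsafe member of $Q$}
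 {\tcp{Type a move} Play a brick to $d$\;}
\uElseIf{$A$ just played an apple to the back of a pair $(d,d')$}
 {\tcp{Type b move} Play a brick to $d$, add $1$ to $y_d$, and subtract $1$ from $y_{d'}$\;}
\Else{\tcp{Type c move} Play a brick to the front $d$ of any pair, and add $1$ to $f_d$\;}
\caption{A move of the opening}\label{alg:open}
\end{algorithm}

\begin{algorithm}[htb]
\SetAlgoNoLine
\While{there is a pair $(d,d')$ such that $\lambda_d\ge T$ or $d$ is full}{
 Dissolve the pair\;
 \uIf{$\lambda_d\ge T$}
  {\tcp{Claim} Move $d$ to $Q$ and retire $d'$\;}
 \uElseIf{$\phi(y_{d'})\le\sigma/2$}
  {\tcp{Discard} Move $d$ to $C$, retire $d'$, and halve $\sigma$\;}
 \Else{\tcp{Reuse} Move $d$ to $C$ and multiply $\sigma$ by $1+f_d/(4T)$\;
  \eIf{there is a lone front}
   {Pair it with $d'$, with $d'$ as the back\;}
   {Among $d'$ and the current backs, let $d''$ have the largest $y$\;
    Make $d''$ the lone front, and if $d''\ne d'$ put $d'$ in its place as a back\;}
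 }
}
\caption{Updating the pairs}\label{alg:update}
\end{algorithm}

After an update every paired front is open. Together with Observation~\ref{obs:room}, this shows that all of $B$'s moves are legal. An apple played to a back, to a member of $Q$, or to a front that stays open causes no update, so $B$ does make the prescribed reply. In particular, every member of $Q$ has lead at least $T$ at each of $A$'s turns and at the end of the opening.

Let $t_d$ be the number of bricks that $B$ himself has played in $d$.

\begin{lemma}\label{lem:inv}
The following hold throughout the opening.
\begin{enumerate}
\item Each pair $(d,d')$ has $|y_d|\le-y_{d'}$, $y_d>-T$, and $y_d+y_{d'}>-2T$.
\item A lone front $d$ has $f_d=0$, $-T<y_d\le0$, and $y_d\ge y_{d'}$ for every back $d'$.
\item In a front or a closed district $d$, $t_d$ minus the number of apples equals $y_d+f_d$. The exception is that it is one less if an apple has filled $d$, or if $B$ is about to answer an apple in $d$.
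\item A district that is or has been a front has $y_d+f_d\le T$ and $f_d<2T$.
\item A front or a closed district has $t_d\le(s+y_d+f_d)/2\le w$. A member of $Q$ has $f_d\le t_d\le\score(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditions 1 and 2 hold at the start, and moves, claims and discards preserve them. In a reuse we have $\phi(y_{d'})>0$, so $y_{d'}>-T$. If $d'$ is paired with the lone front $e$, then Condition 2 gives $-T<y_{d'}\le y_e\le0$, and so the new pair satisfies Condition 1. Otherwise $d''$ satisfies Condition 2 by its choice. If $d'$ replaces $d''$ behind a front $e$, then $|y_e|\le-y_{d''}\le-y_{d'}$, and both $y_e$ and $y_{d'}$ exceed $-T$. Again Condition 1 holds.

Whenever an update takes place, each back $d'$ has $t_{d'}=f_{d'}=0$ and holds exactly $-y_{d'}$ apples. So Condition 3 holds when a district first becomes a front. From then on, a move of type b or c there adds one to both sides, and every apple that leaves it open is cancelled by a move of type a.

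A new front has $y_d+f_d\le0$. This sum grows only by moves of type b or c. Just before such a move, Condition 3 gives $y_d+f_d\le\lambda_d\le T-1$. With $y_d>-T$, this proves Condition 4.

The first part of Condition 5 follows from Conditions 3 and 4, since $t_d$ plus the number of apples is at most $s$. After $d$ joins $Q$, $B$ plays there only while it is unsafe, so $t_d\le w$ remains true. Clearly $f_d\le t_d\le b_d$.
\end{proof}

At the end of the opening, let $k=|Q|$, let $g$ be the number of discards, and let $\ell\in\{0,1\}$ be the number of lone fronts. Then
\begin{equation}\label{eq:K}
K=|C|+\ell+2k+g .
\end{equation}
The next lemma says that $B$ has kept the value he started with, and that the discards account for almost all of his unforced moves in closed districts.

\begin{lemma}\label{lem:value}
At the end of the opening,
\[
k+\sum_{d\in C}\phi(\lambda_d)\ \ge\ \frac{K-1}{2}-\eps-j\delta
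\qquad\text{and}\qquad
\sum_{d\in C}f_d\ \le\ 6Tg+4TL .
\]
\end{lemma}
\begin{proof}
Define
\[
W=|Q|+\sum_{d\in C}\phi(y_d+f_d)+\sum_{d\text{ a front or back}}\phi(y_d).
\]
Initially $W-\sigma=K/2-\eps$. We check that $W-\sigma$ never decreases, using Lemma~\ref{lem:exchange}, which applies to every pair by Lemma~\ref{lem:inv}.

Moves of type a and c do not change $W$. A move of type b does not decrease it, by the case $f=1$ of Lemma~\ref{lem:exchange}. A claim replaces $\phi(y_d)+\phi(y_{d'})\le1$ by $1$. A discard lowers $W$ by at most $\sigma/2$ and lowers $\sigma$ by exactly $\sigma/2$. A reuse raises $W$ by
\[
\phi(y_d+f_d)-\phi(y_d)\ \ge\ \frac{f_d}{2T}\,\phi(y_{d'})\ \ge\ \frac{f_d}{4T}\,\sigma,
\]
which is the increase in $\sigma$.

So at the end $W\ge K/2-\eps$. The lone front contributes at most $1/2$. Each closed district has $\lambda_d\ge y_d+f_d-1$, and hence $\phi(\lambda_d)\ge\phi(y_d+f_d)-\delta$. This gives the first inequality.

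For the second, note that $\sigma$ grows only in a reuse. There $\sigma<2\phi(y_{d'})\le1$, and the factor is at most $3/2$. So $\sigma<2$ always. Let $R$ be the sum of $f_d$ over the districts closed in a reuse. Since $1+x\ge2^x$ on $[0,1]$, the final credit satisfies
\[
2>\sigma\ge\eps\,2^{-g}\,2^{R/(4T)} .
\]
Thus $R\le4T(g+L)$. The $g$ districts closed in a discard add at most $2Tg$.
\end{proof}

\textbf{The endgame:} It remains to turn the $k$ claims into $k$ safe districts. Filling them directly could use about $2kw$ bricks, which is $kT$ more than $B$ can spare. Instead he builds one district at a time, and at first only up to the height $h=\lfloor w/2\rfloor$. Player $A$ cannot waste bricks in a half-built district without first finishing it for him. If she puts them elsewhere, she gives a head start to the next district he chooses.

The strategy is Algorithm~\ref{alg:end}. All districts begin unmarked. If the opening ended on a move of $A$, then $B$ regards the first round of the endgame as beginning with a pass.

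\begin{algorithm}[htb]
\SetAlgoNoLine
\For{$i=0,\dots,k-1$}{
 Among all unmarked districts with lead at least $T$, let $d_i$ have the most bricks\;
 If $d_i\notin Q$, let it replace an unmarked member of $Q$\;
 Mark $d_i$\;
 \While{$d_i$ has fewer than $h$ bricks}{
  Let $A$ take her turn\;
  If she played an apple to an unsafe member of $Q$, play a brick there, and otherwise play a brick to $d_i$\;}
}
Continue to play rounds in the same way, with any unsafe member of $Q$ in place of $d_i$\;
Stop as soon as every member of $Q$ is safe\;
\caption{The endgame}\label{alg:end}
\end{algorithm}

\begin{lemma}\label{lem:end}
Suppose that at the start of a round, $Q$ is a set of $k\le j/2$ districts with lead at least $T$, and the leads of all $j$ districts sum to at least $-1$. Let $I$ be the score of $Q$ at that time. Then Algorithm~\ref{alg:end} stops with $k$ safe districts, and the two players together use at most $2kw-I-X+1$ further bricks, where
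\[
X\ \ge\ \max\left\{I,\ \frac{mk(k-1)}{10j}-1\right\}.
\]
\end{lemma}
\begin{proof}
By Observation~\ref{obs:room}, and since $h\le w-1$, every move of $B$ is legal and raises $\score(Q)$ by one, and all members of $Q$ have lead at least $T$ at the start of each round. So the unmarked members of $Q$ are candidates for $d_i$. Hence $d_i$ exists, and a replacement never lowers $\score(Q)$.

Let $r$ be the number of moves by $B$, and let $a$ be the number of these that follow an apple or a pass. Let $G$ be the total increase in $\score(Q)$ caused by replacements and by $A$'s bricks. Then $kw=I+r+G$. Define
\[
X=I+G+a .
\]
Allowing for a last brick by $A$, the number of bricks used is at most $2r-a+1\le2kw-I-X+1$. Clearly $X\ge I$, so only the other lower bound on $X$ remains.

Let $\beta_i$ be the score of $d_i$ when it is marked. After that, $B$ plays at most $w-\beta_i$ bricks in $d_i$. Each of his moves in an unmarked district answers an apple. So $r\le a+kw-\sum_i\beta_i$, that is,
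\begin{equation}\label{eq:beta}
\sum_i\beta_i\le X .
\end{equation}

Now consider the moment just before $d_i$ is chosen. The $i$ marked districts have total score $ih+E$ for some $E\ge0$. Let $\rho$ be the number of endgame rounds so far in which $A$ played a brick. Player $B$ has made at most $\rho+a$ moves, so
\[
ih+E\ \le\ \score(Q)\ \le\ I+(\rho+a)+G\ =\ \rho+X .
\]
In each of those $\rho$ rounds $B$ played to the district he was building, which happens at most $h$ times per district. So $\rho\le ih$, and therefore $E\le X$.

Each of the $\rho$ rounds adds two to the sum of all leads, and no round lowers it. The sum is therefore at least $2\rho-1\ge2ih+2E-2X-1$.

The marked districts hold at most $ih+3E$ bricks. To see this, note that only a safe district has more bricks than its score. It has at most $s-w<2(w-h)$ more, and it contributes $w-h$ to $E$.

So the leads of the unmarked districts sum to at least
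\[
(2ih+2E-2X-1)-(ih+3E)\ \ge\ ih-3X-1 .
\]
We claim that $\beta_i\ge(ih-3X-1)/j$. We may assume that the right side is positive. The unmarked district with the largest lead then has at least this many bricks, and it is a candidate for $d_i$ because its lead is at least $T$. The right side is also at most $w$, so the claim follows.

Summing over $i$ and using \eqref{eq:beta} gives
\[
(j+3k)X\ \ge\ \frac{hk(k-1)}{2}-k .
\]
Since $h\ge m/2$ and $j+3k\le5j/2$, the lemma follows.
\end{proof}

The saving in Lemma~\ref{lem:end} is quadratic in $k$, while the extra cost of the claims is linear in $k$. This is the source of the $\eps^2$ in our main theorem.

\begin{theorem}\label{thm:minority}
Let $\eps\le1/21$, and let $K\ge0$ be an integer with
\[
\frac K2+\min\left\{\frac{\eps K}{2},\ 84\eps^2j\right\}+8\eps L\ \le\ P .
\]
Then $V\ge(K-1)/2-\eps-j\delta$.
\end{theorem}
\begin{proof}
We may assume $K\ge2$, and we have $K\le2P\le j$. Player $B$ plays the opening and then the endgame. Lemma~\ref{lem:end} applies, because $k\le K/2$ and every apple of the opening, except possibly the last, was followed by a brick. Closed districts are full and have lead below $T$, so none of them is among the $k$ safe districts. By Lemmas~\ref{lem:unlimited} and~\ref{lem:value}, it is enough to show that the total number $N$ of bricks played is at most $n$.

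Take the following quantities at the end of the opening. Let $U$ be the sum of $t_d$ over $C$ and the lone front, let $F_C$ and $F_Q$ be the sums of $f_d$ over $C$ and over $Q$, and let $I=\score(Q)$. In the opening $B$ plays at most $U+I$ bricks, by Condition 5 of Lemma~\ref{lem:inv}. Each brick that $A$ plays there, except possibly the last, is followed by a move of type c. So she plays at most $F_C+F_Q+1$ bricks. Adding the endgame,
\begin{equation}\label{eq:N}
N\ \le\ U+F_C+F_Q+2kw-X+2 .
\end{equation}
We bound this in two ways.

First, Condition 5 gives $U\le(|C|+\ell)w$ and $F_Q\le I\le X$. By \eqref{eq:K}, Lemma~\ref{lem:value} and $w\ge6T$,
\[
N\ \le\ (K-g)w+6Tg+4TL+2\ \le\ (1+\eps)\frac{Ks}{2}+8TL .
\]

For the second bound we use the fact that the counters $y_d$ of the $K$ districts always sum to zero. By Conditions 1 and 4, the two districts of a claim have $y_d+y_{d'}>-2T$, and a discarded back has $y_{d'}>-3T$. So the sum of $y_d$ over $C$ and the lone front is at most $2Tk+3Tg$. Condition 5 now gives
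\[
U\ \le\ (|C|+\ell)\frac s2+Tk+\frac32Tg+\frac12F_C .
\]
Also $F_Q\le2Tk$ and $2kw=ks+kT$. We substitute these into \eqref{eq:N}, and apply \eqref{eq:K} and Lemmas~\ref{lem:value} and~\ref{lem:end}:
\[
N\ \le\ \frac{Ks}{2}+\frac{21T-s}{2}\,g+6TL+3+\left(4Tk-\frac{mk(k-1)}{10j}\right).
\]
The term in $g$ is at most zero. The bracket vanishes for $k=0$, and for $k\ge1$ it is at most
\[
4T+4T(k-1)-\frac{m(k-1)^2}{10j}\ \le\ 4T+\frac{40T^2j}{m}.
\]
Since $s\ge21$ we have $s\le2.1m$, and so $40T^2j/m\le84\eps^2js$. Since $L>5$ we have $4T+3\le2TL$. Hence
\[
N\ \le\ \frac{Ks}{2}+84\eps^2js+8TL .
\]
By hypothesis, the smaller of the two bounds is at most $Ps=n$.
\end{proof}

\section{Strategies for the Majority Player}

We give two strategies for $A$. The first keeps $B$ from noticeably exceeding his proportional share.

\begin{theorem}\label{thm:pairing}
For every swing,
\[
V\ \le\ \min\left\{P,\ \frac12\left\lfloor\frac{2P}{1-\eps}\right\rfloor\right\}+j\delta .
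\]
\end{theorem}

\begin{algorithm}[htb]
\SetAlgoNoLine
\eIf{both kinds of voters remain and some open district has a non-zero lead}
 {Play a voter of the trailing party to that district\;}
 {Make any move\;}
\caption{Pairing strategy for the majority player}\label{alg:pair}
\end{algorithm}

\begin{proof}
We may assume $n>0$. Write $x^+=\max\{x,0\}$. We first show that Algorithm~\ref{alg:pair} gives $\sum_d\lambda_d^+\le j$ at the end of the game.

While both kinds of voters remain, the sum of $|\lambda_d|$ over the open districts is at most one after each move of $A$, and at most two after each move of $B$. A district that fills in this period has an odd lead, which must then be $\pm1$. So just after one kind of voter runs out, every full district has lead $\pm1$ and every open district has $|\lambda_d|\le2$.

Each open district then receives at least one more voter. If only apples remain, every final lead is at most $1$. If only bricks remain, every final lead is at least $-1$, and the final leads sum to $2n-js\le0$. In both cases $\sum_d\lambda_d^+\le j$.

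Convexity on $[-s,0]$ gives $\phi(\lambda_d)\le b_d/s$ when $\lambda_d<0$. When $\lambda_d>0$ we have $\phi(\lambda_d)\le1/2+\delta\lambda_d\le b_d/s+\delta\lambda_d$. Summing gives $V\le P+j\delta$.

Finally, a district with $\phi(\lambda_d)>0$ holds more than $(1-\eps)s/2$ bricks. So there are at most $\lfloor2P/(1-\eps)\rfloor$ such districts, and each is worth at most $1/2+\delta\lambda_d^+$.
\end{proof}

The second strategy is cracking, and it pushes a small minority below its share.

\begin{theorem}\label{thm:crack}
Let $c$ be a positive integer, and let $u\ge2c$ satisfy $\Pr[Z>u]\ge2\eps$. If $n\le2c(j-P)$, then
\[
V\ \le\ \frac{n+1}{s+u-2c}.
\]
\end{theorem}
\begin{proof}
The hypotheses imply $2c\le u<T<s$. Whenever she can, $A$ plays a brick to an open district that has fewer than $c$ bricks. Let $S=\sum_d\min\{b_d,c\}$. Each such move raises $S$ by one, and we claim that $S\ge(n-1)/2$ at the end.

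If she has such a move at every turn until the bricks run out, then she plays at least $(n-1)/2$ of the bricks, and the claim holds. Otherwise consider the first turn at which bricks remain but she has no such move. We may assume that she has made fewer than $n/2$ moves, so fewer than $n/2+1$ apples have been played. Every district with fewer than $c$ bricks is now full, and so it holds at least $s-c+1\ge s/2+1$ apples. There are therefore at most $P$ such districts, and $S\ge c(j-P)\ge n/2$.

Next we claim that every district of the final map satisfies
\[
\phi(\lambda_d)\ \le\ \frac{2(b_d-c)^+}{s+u-2c}\ =\ \frac{(s+\lambda_d-2c)^+}{s+u-2c}.
\]
This is clear if $\lambda_d\ge u$ or $\lambda_d\le-T$. In between, the left side is at most $\phi(u)\le1-2\eps$, and the right side is at least $1-(u-\lambda_d)/s\ge1-2\eps$. We finish by summing over districts, since $\sum_d(b_d-c)^+=n-S\le(n+1)/2$.
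\end{proof}

\begin{corollary}\label{cor:crack}
Let $c$ be a positive integer with $\Pr[Z>4c]\ge2\eps$, and let $n=\lfloor2cjs/(s+2c)\rfloor$. Then
\[
P-V\ \ge\ \left(\frac{2c}{s+2c}\right)^2j-\frac1s .
\]
\end{corollary}
\begin{proof}
This $n$ satisfies $n\le2c(j-P)$. Theorem~\ref{thm:crack} with $u=4c$ gives $P-V\ge\frac{2c(n+1)}{s(s+2c)}-\frac1s$, and we have $n+1\ge2cjs/(s+2c)$.
\end{proof}

\section{Fairness Relative to Proportional Allocation}

We can now prove the bounds stated in the introduction.

\begin{theorem}\label{thm:main}
If $\eps\le1/21$, then for every $j$ and every $n\le js/2$,
\[
P-1-\min\{\eps P,\ 84\eps^2j\}-9\eps L-j\delta\ \le\ V\ \le\ P+j\delta .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:pairing}. Let $\Delta=\min\{\eps P,84\eps^2j\}+8\eps L$. If $P<\Delta$, the lower bound is negative. Otherwise apply Theorem~\ref{thm:minority} with $K=\lfloor2(P-\Delta)\rfloor$, for which $(K-1)/2\ge P-\Delta-1$.
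\end{proof}

When the swing is much larger than one vote but much smaller than a district, Theorems~\ref{thm:minority} and~\ref{thm:pairing} locate the value to within half a seat.

\begin{corollary}\label{cor:half}
Fix $j$, and consider a sequence of games with $\eps\to0$, $\delta\to0$ and $P\to P_0$, where $2P_0$ is not an integer. Whichever player moves first,
\[
\frac{\lfloor2P_0\rfloor-1}{2}\ \le\ \liminf V\ \le\ \limsup V\ \le\ \frac{\lfloor2P_0\rfloor}{2}.
\]
\end{corollary}

Next we consider swings that are a fixed fraction of a district. Fix a random variable $Y$ with a bounded, symmetric, unimodal density, and let $Z=\gamma sY$ for a constant $\gamma>0$. The definition of $V$ makes sense even if $Y$ is unbounded. For many large districts, the greatest distance between the seats--votes curve and the diagonal is
\[
D(\gamma)=\limsup_{j\to\infty}\ \limsup_{m\to\infty}\ \max_{n\le js/2}\frac{|V-P|}{j}.
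\]

\begin{corollary}\label{cor:tight}
If the support of $Y$ is $[-1,1]$, then as $\gamma\to0$,
\[
\left(\tfrac14-o(1)\right)\gamma^2\ \le\ D(\gamma)\ \le\ 84\gamma^2 .
\]
If $Y$ is standard normal, then $D(\gamma)=\Theta(\gamma^2\log(1/\gamma))$ as $\gamma\to0$.
\end{corollary}
\begin{proof}
In the first case let $T$ be the least odd integer that is at least $\gamma s$. As $m\to\infty$ we have $\eps\to\gamma$ and $\delta\to0$, so Theorem~\ref{thm:main} gives the upper bound. For the lower bound, fix $0<\theta<1$ and let $c=\lfloor\theta\gamma s/4\rfloor$. For small $\gamma$ and large $m$ we have $\Pr[Z>4c]\ge\Pr[Y>\theta]\ge2\eps$. Corollary~\ref{cor:crack} then gives $D(\gamma)\ge(\theta\gamma/(2+\theta\gamma))^2$, and $\theta$ can be arbitrarily close to one.

In the normal case put $\tau=\sqrt{\ln(1/\gamma)}$, and condition on $|Y|\le2\tau$. This event fails with probability at most $2\gamma^2$, so conditioning changes $V$ by at most $2\gamma^2j$. The conditioned swing has $\eps\to2\gamma\tau$ as $m\to\infty$, and Theorem~\ref{thm:main} gives $D(\gamma)=O(\gamma^2\tau^2)$. For $c=\lfloor\gamma\tau s/4\rfloor$ it satisfies $\Pr[Z>4c]\ge\gamma^{1/2+o(1)}\ge2\eps$, and Corollary~\ref{cor:crack} gives $D(\gamma)=\Omega(\gamma^2\tau^2)$.
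\end{proof}

So $D(\gamma)\to0$ with $\gamma$. We finish by checking that the game with no swing behaves differently. This follows from our endgame, preceded by a version of the way districts are claimed in \cite{MV,LA}.

\begin{theorem}\label{thm:noswing}
With no swing, $B$ can win $q\le j/2$ districts whenever
\[
n\ \ge\ 2q(m+1)-\frac{mq(q-1)}{10j}+q+2 .
\]
\end{theorem}
\begin{proof}
Take $T=1$, so that $w=m+1$, and play the unlimited game. Player $B$ sets aside $q$ disjoint pairs of districts and starts with $Q$ empty. He answers an apple in an unsafe member of $Q$ with a brick there. In any other round he takes a pair that has no member in $Q$, choosing the pair in which $A$ has just played if it is of this kind. He plays a brick to an empty district of that pair, and adds this district to $Q$. Such a district exists, because pairs with no member in $Q$ are empty at the start of every round.

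When $|Q|=q$, each member of $Q$ has lead at least one. By then $B$ has played at most $I=\score(Q)$ bricks and $A$ has played at most $q$. Now apply Lemmas~\ref{lem:end} and~\ref{lem:unlimited}.
\end{proof}

For example, let $j\ge12$ be even, let $m\to\infty$, and give the minority $49\%$ of the voters. With no swing it wins at least half of the districts. With any swing for which $\delta\to0$, however small compared with a district, it expects at most $0.49j+o(1)$.

\section{Discussion}

Liang and Amenta conjectured that Redistricting Ghost favors large minorities and works against small ones. Once close districts are toss-ups, the first effect disappears, and the second is limited to $O(1+\eps^2j)$ seats. Since our bounds hold for either order of play, they also limit the advantage of moving first.

It is worth comparing this with the average of the minority's best and worst maps, a benchmark in the spirit of \cite{LRY,LS}. For a swing uniform on $[-T,T]$, no map is worth more than $n/w$, and the worst map is worth nothing when $n\le j(s-w)$. The average is then at most $P/(1+\eps)$, which misses proportionality at first order in $\eps$. For a fixed vote share, a small swing and many large districts, Redistricting Ghost comes much closer.

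Our results concern expected seats. The pairing strategy creates many toss-ups, so if swings are strongly correlated a single election may land far from the mean. We have also not optimized the constants $84$ and $1/21$, and they would have to be improved before the second-order bound says much about a real state.

The minority that shows our bound to be tight has a vote share of about $\eps/2$. We do not know whether a minority with a fixed share, say $40\%$, also loses on the order of $\eps^2j$ seats, or whether it loses still less. It also remains open how much of this picture survives when districts must be connected.

\end{document}
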